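\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathsf{X}}
\newcommand{\wX}{\widetilde{\mathsf{X}}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\wY}{\widetilde{\mathsf{Y}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\On}{\mathsf{O}}
\newcommand{\Hi}{\mathsf{H}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\R}{\mathbin{\mathsf{R}}}
\newcommand{\Si}{\mathbin{\mathsf{S}}}
\newcommand{\T}{\mathbin{\mathsf{T}}}
\newcommand{\m}[1]{\mathit{#1}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Fp}{\ensuremath{\mathsf{F(pLTL)}}}
\newcommand{\Gp}{\ensuremath{\mathsf{G(pLTL)}}}

\title{Recognizing Intentionally (Co)safe LTL Formulas Is
EXPSPACE-Complete, and in PSPACE over a Fixed Alphabet}
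\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monitor for a specification in Linear Temporal Logic (LTL) has to issue a
verdict as soon as the observed trace determines one. For
\emph{intentionally safe and cosafe} formulas, violation and satisfaction,
respectively, can be detected by evaluating the formula on the trace.
Kupferman and Vardi showed that these formulas can be recognized in
EXPSPACE. Brunello, Geatti, Montanari and Saccomanno lowered the bound to
PSPACE for the fragments \Fp{} and \Gp{}.

We settle the complexity of the problem. For LTL over infinite words, with
or without past, it is EXPSPACE-complete. However, it can be solved in space
$2^{O(\min(k,f))}\poly(n)$, where $n$ is the size of the formula, $k$ the
number of its propositions, and $f$ the number of its future subformulas
nested under a future modality. The PSPACE bound thus extends from the two
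fragments, where $f=0$, to all of LTL over any fixed alphabet. The exponent
is optimal up to a constant factor.

We also determine the exact complexity for 36 fragments defined by their
modalities. Finally, we give a syntactic fragment in which every formula is
intentionally cosafe and every LTL-definable cosafety property can be
expressed.
\end{abstract}

\section{Introduction}

In runtime verification, a \emph{monitor} reads the execution of a system
and reports when the part seen so far decides the
specification~\cite{BLS11}. A finite trace is a \emph{good prefix} if all
its continuations satisfy the specification, and a \emph{bad prefix} if none
does. The natural targets of monitoring are the \emph{safety} properties,
whose violations always have a bad prefix, and the \emph{cosafety}
properties, whose models always have a good prefix.

For specifications in LTL, an automaton that detects these prefixes may need
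doubly exponentially many states~\cite{KV01}. One can replace the automaton
by satisfiability checks at runtime, as Winkler et al.~\cite{WKMM26} do for
the finite-word logic LTLf, but deciding whether a given trace is a bad
prefix of a given LTL formula is PSPACE-complete~\cite{BKV13}.
\emph{Trace-checking} is much cheaper. It evaluates the formula on the trace
and treats every obligation still pending at the end as failed. The traces
that pass this test are the \emph{informative models} of the formula.

Every informative model is a good prefix, but the converse can fail. The
trace $\langle\{p\}\rangle$ is a good prefix of $\F(\Y p)$ (``at some point,
$p$ held one step earlier''), yet trace-checking needs one more letter to
notice it. A cosafe formula is \emph{intentionally cosafe} if all its good
prefixes are informative, and \emph{intentionally safe} formulas are defined
dually. The notion is due to Kupferman and Vardi~\cite{KV01}, who proved
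that it can be decided in EXPSPACE. To our knowledge, no matching lower
bound has been given.

Brunello, Geatti, Montanari and Saccomanno~\cite{BGMS25} used this notion to
monitor without automata. They studied the fragments \Fp{} and \Gp{}, whose
formulas apply one $\F$ or one $\G$ to a pure past formula. Their main
theorem places the recognition problem for these fragments in PSPACE over
infinite words. They also showed that no check is needed for these fragments
over finite words, and they asked for syntactic fragments of LTL in which
all formulas are intentionally (co)safe.

We obtain three results, all over infinite words.

First, we determine the complexity for full LTL (Theorem~\ref{th:main}). The
problem is solvable in space $2^{O(\min(k,f))}\poly(n)$, with $n$, $k$ and
$f$ as in the abstract. It is therefore in PSPACE whenever one of $k$ and
$f$ is $O(\log n)$, and the theorem of~\cite{BGMS25} falls under the case
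$f=0$. In general the problem is EXPSPACE-complete, and no algorithm solves
it in space $2^{o(k+f)}\poly(n)$. Hardness holds for pure future formulas.
It also holds as soon as \Fp{} formulas may occur as atoms inside an \Fp{}
formula.

Second, we classify the 36 fragments obtained by choosing which of
$\F,\G,\U,\R$ are available, whether next is available, and whether the past
is available (Theorem~\ref{th:table}). Each case is trivial or complete for
one of coNP, $\Pi_2^p$, PSPACE, coNEXPTIME and EXPSPACE.

Third, we answer the question of~\cite{BGMS25} with a syntactic subclass of
\Fp{} that contains only intentionally cosafe formulas and expresses every
LTL-definable cosafety property (Theorem~\ref{th:guarded}). The translation
from \Fp{} is singly exponential. It cannot be made polynomial unless
$\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

All three results rest on one observation. Apart from a condition that can
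be tested in PSPACE, a formula fails to be intentionally cosafe only if some
non-informative trace becomes informative after \emph{every single next
letter}. The universal quantifier over continuations then ranges over the
alphabet alone. This explains why the size of the alphabet governs the
complexity.

Our lower bounds use the counter encoding of Vardi and
Stockmeyer~\cite{VS85}. The closest results we know are the
EXPSPACE-completeness of LTL liveness~\cite{KV15,DMW15} and the lower bounds
of~\cite{BLTVW23,ADRV24}, which compare earlier positions of a finite trace
with its last one. In our reductions, all comparisons are triggered by the
choice of one extra letter. A syntactic route to earliest verdicts was taken
for Hennessy--Milner logic by Aceto et al.~\cite{AAFIL19}, with their slim
formulas.

Section~\ref{sec:back} fixes the notation, and Section~\ref{sec:crit} gives
the one-letter criterion. Sections~\ref{sec:full}, \ref{sec:frag}
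and~\ref{sec:guarded} present the three results, and Section~\ref{sec:conc}
concludes. Appendix~\ref{app} contains the proofs.

\section{Background}\label{sec:back}

Let $\AP$ be a nonempty finite set of propositions and let $\Sigma=2^{\AP}$.
Positions of words are numbered from $0$.

\subsection{Linear Temporal Logic}

Formulas are built from the literals $p$ and $\neg p$ with $\wedge$, $\vee$,
the \emph{future} modalities $\X,\wX,\U,\R$, and the \emph{past} modalities
$\Y,\wY,\Si,\T$. At position $i$ of a finite or infinite word:
\begin{itemize}
\item $\X\alpha$ holds iff position $i+1$ exists and satisfies $\alpha$;
\item $\alpha\U\beta$ holds iff $\beta$ holds at some $j\ge i$ and $\alpha$
holds at $i,\dots,j-1$;
\item $\Y$ and $\Si$ are the mirror images of $\X$ and $\U$;
\item $\wX,\R,\wY,\T$ are the duals of $\X,\U,\Y,\Si$ under negation.
\end{itemize}
We write $\neg\phi$ for the negation of $\phi$ pushed down to the literals.
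We abbreviate $\top=p\vee\neg p$, $\bot=\neg\top$, $\F\alpha=\top\U\alpha$,
$\G\alpha=\bot\R\alpha$, $\On\alpha=\top\Si\alpha$, $\Hi\alpha=\bot\T\alpha$
and $\m{start}=\wY\bot$. The last formula holds exactly at position $0$.

A word is a \emph{model} of $\phi$ if $\phi$ holds at position $0$. LTL is
interpreted over infinite words and LTLf over nonempty finite words. Unless
we say otherwise, we mean LTL. The set pLTL consists of the formulas without
future modalities. The fragments \Fp{} and \Gp{} consist of the formulas
$\F\psi$ and $\G\psi$ with $\psi$ in pLTL.

\begin{proposition}[\cite{SC85,DV13}]\label{prop:sat}
Satisfiability is PSPACE-complete for LTL and for LTLf. For LTL, it is
PSPACE-hard when the only modalities are $\U$ and $\R$, and in NP when they
are $\F$ and $\G$.
\end{proposition}

The PSPACE upper bound also applies to formulas stored with shared
subformulas, since these can be named by fresh propositions.

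\subsection{Cosafety and intentionality}

A \emph{good prefix} of $\phi$ is a nonempty finite word all of whose
infinite extensions are models of $\phi$. For LTLf one takes instead all
finite extensions, including the word itself. A formula is \emph{cosafe} if
each of its models has a good prefix.

\begin{proposition}[\cite{CMP92}]\label{prop:cmp}
Every cosafe LTL formula is equivalent to a formula of \Fp.
\end{proposition}

Call a formula \emph{strong} if it contains neither $\wX$ nor $\R$. The
strong formula $\phi^B$ is obtained from $\phi$ by rewriting, bottom-up,
$\wX\alpha$ as $\X\alpha$ and $\alpha\R\beta$ as
$\beta\U(\alpha\wedge\beta)$. It has $O(|\phi|)$ distinct subformulas, and
we always store it with sharing. The next definition restates those
of~\cite{KV01,BGMS25}.

\begin{definition}
A word $u\in\Sigma^+$ is \emph{informative} for $\phi$ if it is a model of
$\phi^B$ under the finite-word semantics. The formula $\phi$ is
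\emph{intentionally cosafe} if it is cosafe and all its good prefixes are
informative. It is \emph{intentionally safe} if $\neg\phi$ is intentionally
cosafe.
\end{definition}

Whether $u$ is informative can be decided in time polynomial in $|u|$ and
$|\phi|$. The \emph{intentionality problem} asks whether a given formula is
intentionally cosafe; the input is not promised to be cosafe. All our
results transfer to intentional safety by negation. Propositions that do not
occur in $\phi$ play no role in the problem, so we discard them.

The following facts are essentially known~\cite{KV01,CGGMT23}.

\begin{lemma}\label{lem:basic}
For every formula $\phi$:
(a) finite extensions of informative words are informative;
(b) an infinite word satisfies $\phi^B$ iff it has an informative prefix;
(c) $\phi^B$ implies $\phi$, on both finite and infinite words.
In particular, informative words are good prefixes.
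\end{lemma}

\subsection{Computations as words}\label{sub:tm}

For each deterministic one-tape Turing machine $M$ there are an alphabet
$\Gamma$, a set of accepting symbols, and a function
$\delta:\Gamma^3\to\Gamma$ with the following property. Suppose that $M$
uses fewer than $W$ cells on input $x$. Write each configuration as $W$
symbols, the first being a separator, and repeat a halting configuration
forever. The resulting sequence $c_0c_1\cdots$ satisfies
\begin{equation}\label{eq:tm}
c_{i+W}=\delta(c_{i-1},c_i,c_{i+1})\qquad(i\ge0),
\end{equation}
where $c_{-1}$ is the blank, and $M$ accepts $x$ iff some $c_i$ is
accepting.

When $W$ is polynomial in $|x|$, we describe this sequence in the manner
of~\cite{SC85}. Letters stand for symbols through a fixed surjection
$\Sigma\to\Gamma$, so that $\AP$ depends only on $M$. We use each symbol as
a propositional formula, we write $\m{acc}$ for the disjunction of the
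accepting symbols, and we let
\begin{align*}
\m{rule}&=\bigvee_{\gamma_1,\gamma_2,\gamma_3\in\Gamma}
 \bigl(\Y^{W+1}\gamma_1\wedge\Y^{W}\gamma_2\wedge\Y^{W-1}\gamma_3
 \wedge\delta(\gamma_1,\gamma_2,\gamma_3)\bigr),\\
\m{comp}&=\m{rule}\vee\bigvee_{0\le j\le W}(\Y^j\m{start}\wedge c_j).
\end{align*}
By \eqref{eq:tm}, $\m{comp}$ holds at all positions of a word iff the word
spells $c_0c_1\cdots$ or a prefix of it.

\section{Intentionality via critical words}\label{sec:crit}

The definition of a good prefix refers to all infinite continuations. We
show that, for the intentionality problem, continuations of length one are
enough.

\subsection{A one-letter criterion}

\begin{definition}
A word $u\in\Sigma^+$ is \emph{critical} for $\phi$ if $u$ is not
informative, but $ua$ is informative for every $a\in\Sigma$.
\end{definition}

\begin{lemma}\label{lem:crit}
An LTL formula $\phi$ is intentionally cosafe iff both of the following
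hold:
\begin{itemize}
\item[(C1)] every infinite model of $\phi$ satisfies $\phi^B$;
\item[(C2)] $\phi$ has no critical word.
\end{itemize}
\end{lemma}

Condition (C1) is the one by which Kupferman and Vardi~\cite{KV01} exclude
their pathologically safe formulas. It says that $\phi\wedge\neg\phi^B$ is
unsatisfiable, so it can be tested in PSPACE. It holds trivially for strong
formulas.

\paragraph{Examples.}
The formula $\F(\Y p)$ satisfies (C1), and $\langle\{p\}\rangle$ is critical
for it. The valid formula $\G p\vee\F\neg p$ satisfies (C2) but not (C1),
because $\{p\}^\omega$ has no informative prefix.

\medskip
Condition (C2) is automatic for formulas that cannot count steps. The idea
of extending a trace by repeating its last letter is familiar from the
theory of safety under stuttering~\cite{ADS86}.

\begin{lemma}\label{lem:stutter}
Suppose that $\phi$ contains none of $\X,\wX,\Y,\wY$, and let $a$ be the
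last letter of $u\in\Sigma^+$. Then $u$ is informative iff $ua$ is. Hence
$\phi$ satisfies (C2). In particular, every formula whose modalities are
among $\U,\Si,\T$ is intentionally cosafe.
\end{lemma}

\subsection{Intentionality on finite words}

Over finite words the empty continuation is allowed, and only the analogue
of (C1) remains.

\begin{proposition}\label{prop:fin}
An LTLf formula $\phi$ is intentionally cosafe iff every finite model of
$\phi$ satisfies $\phi^B$. The intentionality problem for LTLf is
PSPACE-complete.
\end{proposition}

Thus all strong formulas are intentionally cosafe over finite words. For
\Fp{} this was shown in~\cite{BGMS25}.

\section{Intentionality in full LTL on infinite words}\label{sec:full}

A \emph{future subformula} is one whose main operator is a future modality.
For a formula $\phi$, let $n=|\phi|$, let $k$ be the number of its
propositions, and let $f$ be the number of distinct future subformulas that
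have an occurrence in the scope of another future modality.

\begin{theorem}\label{th:main}
The intentionality problem for LTL is EXPSPACE-complete. More precisely:
\begin{enumerate}
\item It can be solved in deterministic space $4^{\min(k,f)}\poly(n)$. In
particular, it is in PSPACE over every fixed set of propositions, and for
formulas without nested future modalities.
\item It is EXPSPACE-hard for formulas whose only modalities are $\X$ and
$\U$. It is also EXPSPACE-hard for formulas $\F\psi$ in which $\psi$ is
built from literals and \Fp{} formulas with $\wedge$, $\vee$ and past
modalities.
\item It cannot be solved in space $2^{o(k+f)}\poly(n)$.
\item It is PSPACE-hard for \Fp{} over a suitable fixed set of propositions.
\end{enumerate}
\end{theorem}

The formulas used for items 2--4 are strong. These bounds therefore hold
even if the input is promised to be cosafe.

By Lemma~\ref{lem:crit}, item 1 amounts to a search for a critical word. We
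first build a nondeterministic automaton for the informative words, and then
follow a small number of its runs in parallel.

\subsection{Step 1: An automaton with few relevant runs}

We use the usual tableau automaton, after trading the outermost future
modalities for past ones. The run on $ua$ then depends on $a$, before its
last step, only through the truth values of at most $f$ formulas.

\begin{lemma}\label{lem:nfa}
There is a nondeterministic automaton $\mathcal A$ with one initial state
and two sets $Q^+,Q^-$ of final states, whose states have $O(n)$ bits and
whose transitions and final states can be tested in polynomial time, such
that:
\begin{itemize}
\item[(a)] with $Q^+$ it accepts the informative words, and with $Q^-$ it
accepts the other nonempty words;
\item[(b)] for each $u\in\Sigma^+$ there is a nonempty set $Q_u$ of at most
$2^{\min(k,f)}$ states, all reachable by reading $u$, such that whenever
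$ua$ is informative, some state of $Q_u$ has an $a$-successor in $Q^+$.
\end{itemize}
\end{lemma}

\subsection{Step 2: Searching for a critical word}\label{sub:alg}

Let $d=2^{\min(k,f)}$. The following nondeterministic procedure guesses a
word without storing it.
\begin{enumerate}
\item Set $q_0,q_1,\dots,q_d$ to the initial state of $\mathcal A$.
\item One or more times, guess a letter $b$ and replace each $q_j$ by a
guessed $b$-successor. Reject if some $q_j$ has none.
\item Accept iff $q_0\in Q^-$ and, for every letter $a$, one of
$q_1,\dots,q_d$ has an $a$-successor in $Q^+$.
\end{enumerate}

\begin{lemma}\label{lem:alg}
The procedure uses space $d\cdot\poly(n)$, and it has an accepting execution
iff $\phi$ has a critical word.
\end{lemma}

\subsection{The lower bounds}\label{sub:lower}

In our reductions, a critical word encodes a long certificate. The letter
that follows it selects one of exponentially many tests on the certificate.

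A \emph{frame} consists of propositional formulas $\m{init}$ and $\m{end}$
about one letter, and a propositional formula $\m{step}$ about two
consecutive letters. A \emph{path} is a word $v=v_0\cdots v_\ell$ such that
$v_0$ satisfies $\m{init}$, all consecutive pairs satisfy $\m{step}$, and
$\m{end}$ holds at position $\ell$ and nowhere else. No path is a proper
prefix of another.

\begin{lemma}\label{lem:path}
Let a set $P(v)\subseteq\Sigma$ be given for each path $v$. Suppose that the
informative words of $\phi$ are exactly the words $vaz$ with $v$ a path,
$a\in P(v)$ and $z\in\Sigma^*$. Then the critical words of $\phi$ are
exactly the paths $v$ with $P(v)=\Sigma$.
\end{lemma}

For item 2, a path lists the cells of a computation of width $2^m$, each
with its column number. The next letter names a column, and the formula
checks \eqref{eq:tm} along that column only. This can be done with a formula
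of polynomial size, and a path is critical exactly when all its columns pass
the check.

\begin{lemma}\label{lem:hard}
Let $M$ be a deterministic one-tape machine. Given an input $x$ of length
$m\ge1$ on which $M$ uses fewer than $2^m$ cells, one can compute in
polynomial time a strong formula, of either shape in item 2 of
Theorem~\ref{th:main} and with $k+f=O(m)$, that has a critical word iff $M$
accepts $x$.
\end{lemma}

\section{Intentionality in the fragments of LTL}\label{sec:frag}

We now fix a subset of $\{\F,\G,\U,\R\}$, and we choose whether to add the
next modalities $\X,\wX$ and whether to add all past modalities. As $\F$ is
an instance of $\U$ and $\G$ is an instance of $\R$, there are nine
different subsets and 36 fragments.

\begin{theorem}\label{th:table}
Over infinite words, and without a promise that the input is cosafe, the
intentionality problem for each fragment is complete for the class shown
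below, under polynomial-time reductions. The entry ``always'' means that all
formulas of the fragment are intentionally cosafe.
\begin{center}\upshape\small
\begin{tabular}{l|llll}
modalities & alone & with next & with past & with both\\\hline
none & always & $\Pi_2^p$ & always & $\Pi_2^p$\\
$\F$ & always & coNEXPTIME & EXPSPACE & EXPSPACE\\
$\U$ & always & EXPSPACE & EXPSPACE & EXPSPACE\\
$\G$ & coNP & PSPACE & PSPACE & PSPACE\\
$\R$ & coNP & coNEXPTIME & coNEXPTIME & coNEXPTIME\\
$\F,\G$ & coNP & coNEXPTIME & EXPSPACE & EXPSPACE\\
$\U,\G$ & PSPACE & EXPSPACE & EXPSPACE & EXPSPACE\\
$\F,\R$ & PSPACE & EXPSPACE & EXPSPACE & EXPSPACE\\
$\U,\R$ & PSPACE & EXPSPACE & EXPSPACE & EXPSPACE
\end{tabular}
\end{center}
\end{theorem}

The table for intentional safety is obtained by exchanging $\F$ with $\G$
and $\U$ with $\R$. The coNP and PSPACE entries reflect the cost of (C1).
The others reflect the cost of (C2): one needs to consider only critical
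words of linear length in the $\Pi_2^p$ cases, and of exponential length in
the coNEXPTIME cases.

\section{An expressively complete intentional fragment}\label{sec:guarded}

Lemma~\ref{lem:stutter} already gives a fragment that needs no check, but
its formulas cannot count steps. To obtain all cosafety properties, we let
the formula itself name a letter that keeps the trace non-informative.

\begin{definition}
A formula is \emph{guarded} if it has the form
\[
\F\Bigl(\psi\wedge\bigvee_{p\in\AP}
 \bigl((p\wedge\wY\neg\chi_p)\vee(\neg p\wedge\wY\chi_p)\bigr)\Bigr),
\]
where $\psi$ and the $\chi_p$ are arbitrary pLTL formulas.
\end{definition}

The \emph{default letter} after $u\in\Sigma^+$ is the set of propositions
$p$ such that $\chi_p$ holds at the last position of $u$. The disjunction
above, which we call the \emph{guard}, holds at position $0$. At any later
position, it holds iff the current letter is not the default one.

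\begin{theorem}\label{th:guarded}
Over infinite words:
\begin{enumerate}
\item Every guarded formula is intentionally cosafe.
\item Every \Fp{} formula of size $n$ is equivalent to a guarded formula of
size $2^{O(n)}$. Hence guarded formulas define exactly the LTL-definable
cosafety properties.
\item If every \Fp{} formula has an equivalent intentionally cosafe LTL
formula of polynomial size, then $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

The negations of guarded formulas play the same role for safety.

\section{Conclusions and Future Work}\label{sec:conc}

The EXPSPACE bound of Kupferman and Vardi is tight, but hard instances need
both many propositions and many nested future modalities. When either number
is logarithmic, polynomial space suffices to decide whether a formula is
intentionally (co)safe. Guarded formulas avoid the check altogether and lose
no expressive power among the cosafe formulas.

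Our classification treats the past modalities as a block, and it could be
refined by separating them. It would also be useful to know how large the
guards have to be for the specification patterns that occur in practice.

\appendix
\section{Proofs of theorems}\label{app}

\subsection{Critical words}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Let $\theta$ be a strong formula other than a literal. If $\theta$ holds at
position $i$, this is witnessed by finitely many facts of the form ``an
immediate subformula holds at position $j$''. The same facts imply $\theta$
at $i$ in any other word that has this position. Two statements follow by
induction on $\theta$. If $\theta$ holds at $i$ in a finite word, it holds
at $i$ in every finite or infinite extension. If it holds at $i$ in an
infinite word, it holds at $i$ in all sufficiently long prefixes. This gives
(a) and (b). For (c), note that $\X\alpha$ implies $\wX\alpha$, that
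$\beta\U(\alpha\wedge\beta)$ implies $\alpha\R\beta$, and that all operators
are monotone.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crit}]
Suppose that $\phi$ is intentionally cosafe. Each model has a good prefix,
which is informative, so (C1) holds by Lemma~\ref{lem:basic}(b). A critical
word $u$ would be good, since each of its infinite extensions begins with an
informative word $ua$. As critical words are not informative, (C2) holds.

Conversely, assume (C1) and (C2). By (C1), each model has an informative
prefix, which is good. So $\phi$ is cosafe. Let $u\in\Sigma^+$ be
non-informative. By (C2) we can extend $u$ forever, one letter at a time,
without reaching an informative word. By Lemma~\ref{lem:basic}(a), the
prefixes of $u$ are not informative either. The resulting infinite word
violates $\phi^B$, and by (C1) it violates $\phi$. Thus $u$ is not good.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stutter}]
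Let $\ell=|u|-1$. We show by induction that each subformula of $\phi^B$ has
the same value in $u$ and in $ua$ at every position $i\le\ell$, and has
equal values at positions $\ell$ and $\ell+1$ of $ua$. Literals and Boolean
connectives are immediate.

For $\alpha\U\beta$ at $i\le\ell$, a witness at $\ell+1$ can be replaced by
a witness at $\ell$. At positions $\ell$ and $\ell+1$ of $ua$, the value of
$\alpha\U\beta$ is that of $\beta$.

For $\alpha\Si\beta$ and $\alpha\T\beta$, the values at $i\le\ell$ depend
only on the values of $\alpha$ and $\beta$ up to $i$. The value at a
position is obtained from the previous value $z$ (a constant, at position
$0$) by the map $z\mapsto\beta\vee(\alpha\wedge z)$, respectively
$z\mapsto\beta\wedge(\alpha\vee z)$. This map is idempotent, and it is the
same at $\ell$ and at $\ell+1$. So the two values agree.

The last assertion follows from Lemma~\ref{lem:crit}, because the formulas
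in question are strong.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fin}]
If $\phi$ is intentionally cosafe, each finite model has an informative
prefix, and so it is informative. Conversely, suppose that all finite models
are informative. Then they are good prefixes by Lemma~\ref{lem:basic}, so
$\phi$ is cosafe. Each good prefix is itself a model, and is therefore
informative.

The condition is the unsatisfiability of $\phi\wedge\neg\phi^B$, which is in
PSPACE. For hardness, $\psi\wedge\G\top$ has no informative word, so it is
intentionally cosafe iff $\psi$ is unsatisfiable.
\end{proof}

\subsection{Full LTL}\label{app:full}

\begin{proof}[Proof of Lemma~\ref{lem:nfa}]
Define a map $\rho$ on strong formulas. It commutes with $\wedge$ and
$\vee$, it sends a literal $\lambda$ to $\On(\m{start}\wedge\lambda)$, and
\begin{gather*}
\rho(\Y\alpha)=\bot,\qquad \rho(\wY\alpha)=\top,\qquad
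\rho(\alpha\Si\beta)=\rho(\alpha\T\beta)=\rho(\beta),\\
\rho(\X\alpha)=\On(\alpha\wedge\Y\,\m{start}),\qquad
\rho(\alpha\U\beta)=\On(\beta\wedge\wY\Hi\alpha).
\end{gather*}
By induction, $\theta$ holds at the first position of a finite word iff
$\rho(\theta)$ holds at the last one. Let $\eta=\rho(\phi^B)$. It has $O(n)$
distinct subformulas. Each of its future subformulas is $\alpha^B$ for a
future subformula $\alpha$ that occurs in $\phi$ under another future
modality. So $\eta$ has at most $f$ future subformulas.

A \emph{labelling} of a nonempty finite word assigns to each position $i$ a
set $L_i$ of subformulas of $\eta$, subject to the following rules. A
literal is in $L_i$ iff the $i$-th letter satisfies it, and conjunctions and
disjunctions follow their truth tables. Membership of a formula whose main
operator is a past modality is determined from $L_i$ and $L_{i-1}$.
Membership of a future subformula is determined from $L_i$ and $L_{i+1}$. In
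both cases we use the semantics of $\Y,\wY,\X$, including their behaviour at
the ends of the word, and the equivalences
\begin{gather*}
\alpha\Si\beta\equiv\beta\vee(\alpha\wedge\Y(\alpha\Si\beta)),\qquad
\alpha\T\beta\equiv\beta\wedge(\alpha\vee\wY(\alpha\T\beta)),\\
\alpha\U\beta\equiv\beta\vee(\alpha\wedge\X(\alpha\U\beta)).
\end{gather*}
By induction on subformulas, each word has exactly one labelling, in which
$L_i$ is the set of subformulas true at $i$.

The states of $\mathcal A$ are the sets of subformulas of $\eta$ and a
separate initial state. A transition from $L$ to $L'$ on a letter checks the
propositional and past rules for $L'$ and the future rules for $L$. A
transition from the initial state checks the propositional and past rules
for position $0$. A set that satisfies the future rules for a last position
belongs to $Q^+$ if it contains $\eta$, and to $Q^-$ otherwise. The runs
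that end in $Q^+\cup Q^-$ are precisely the labellings. This proves (a).

For (b), let $\ell=|u|-1$, let $L^a$ be the labelling of $ua$, and put
$Q_u=\{L^a_\ell: a\in\Sigma\}$. These states are reachable by reading $u$.
If $ua$ is informative, $L^a_{\ell+1}$ is an $a$-successor of $L^a_\ell$ in
$Q^+$. Clearly $|Q_u|\le2^k$.

Now suppose that $L^a_\ell$ and $L^b_\ell$ contain the same future
subformulas. We claim that $L^a$ and $L^b$ agree on every subformula at
positions $0,\dots,\ell$, and we argue by induction on the subformula.
Literals depend only on $u$. Boolean connectives and past modalities depend
only on their arguments at these positions. A future subformula has the same
value at $\ell$ by assumption, and its rule determines its values at
$\ell-1,\dots,0$ from this value and from its arguments. This proves the
claim, so $L^a_\ell=L^b_\ell$. Hence $|Q_u|\le2^f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
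The procedure stores $d+1$ states, and its last step enumerates letters and
successors in polynomial space. If it accepts after guessing $u$, then $u$
is critical by Lemma~\ref{lem:nfa}(a). If $u$ is critical, the procedure can
guess $u$, lead $q_0$ into $Q^-$, and lead $q_1,\dots,q_d$ to all the states
of $Q_u$, with repetitions if needed. It then accepts by
Lemma~\ref{lem:nfa}(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
A path is not informative, since none of its proper prefixes is a path. So
it is critical if $P(v)=\Sigma$. Conversely, let $u$ be critical and let
$a\in\Sigma$. Write $ua=va'z$ with $v$ a path and $a'\in P(v)$. If $z$ were
nonempty, $u$ would be informative. Hence $v=u$ and $a=a'\in P(u)$.
\end{proof}

The reductions share some notation. Let $\beta$ be a propositional formula
about two letters, in negation normal form. Its \emph{forward version}
$\beta^\X$ is the conjunction of $\X\top$ with the formula obtained by
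prefixing $\X$ to the literals about the second letter. Its \emph{backward
version} $\beta^\Y$ is the conjunction of $\Y\top$ with the formula obtained
by prefixing $\Y$ to the literals about the first letter. Each holds iff the
neighbouring position exists and the pair of letters satisfies $\beta$.

Each reduction defines formulas $\m{ask}(\alpha)$, for $\alpha$ a literal or
$\top$, with the following property on the finite words $vaz$ under
consideration, where $v$ is a path:
\begin{equation}\label{eq:ask}
\text{at every position of $v$, the formula $\m{ask}(\alpha)^B$ holds iff
$a$ satisfies $\alpha$.}
\end{equation}
For tuples $\bar p,\bar r$ of propositions of the same positive length, let
\begin{align*}
\m{eq}(\bar p,\bar r)&=\bigwedge_j\bigl((p_j\wedge\m{ask}(r_j))\vee
 (\neg p_j\wedge\m{ask}(\neg r_j))\bigr),\\
\m{neq}(\bar p,\bar r)&=\bigvee_j\bigl((p_j\wedge\m{ask}(\neg r_j))\vee
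 (\neg p_j\wedge\m{ask}(r_j))\bigr).
\end{align*}
At a position of $v$, these say that the current value of $\bar p$ equals,
respectively differs from, the value of $\bar r$ in $a$.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $W=2^m$, and let $c_0c_1\cdots$ be as in \eqref{eq:tm}.

\smallskip\noindent\underline{The frame.}
A letter carries a column number $\m{col}<W$, written on $m$ propositions
$\bar p$, a bit $\m{flag}$, and a triple
$(\m{left},\m{mid},\m{right})\in\Gamma^3$. The triple is decoded from a
constant number of propositions by a fixed surjection. Thus $k=m+O(1)$, and
every letter has a meaning. We write
$\m{out}=\delta(\m{left},\m{mid},\m{right})$.

The formula $\m{init}$ says that $\m{col}=0$, the flag is set,
$\m{left}=c_{-1}$ and $\m{mid}=c_0$. The formula $\m{end}$ says that
$\m{mid}$ is accepting. With primes for the second letter, $\m{step}$ says:
\begin{itemize}
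\item $\m{col}'=\m{col}+1\bmod W$, $\m{left}'=\m{mid}$ and
$\m{mid}'=\m{right}$;
\item $\m{flag}'$ is set iff $\m{flag}$ is set and $\m{col}'\ne0$;
\item if $\m{flag}'$ is set, then $\m{mid}'=c_{\m{col}'}$.
\end{itemize}
These formulas have size polynomial in $m$, since $c_j$ is blank for
$m<j<W$. In a path, position $i$ has column $i\bmod W$, and its flag is set
iff $i<W$.

Call a column $c$ \emph{correct} in a path $v_0\cdots v_\ell$ if
$\m{mid}(v_{i+W})=\m{out}(v_i)$ whenever $i\equiv c\pmod W$ and
$0\le i\le\ell-W$. We claim that $M$ accepts $x$ iff some path has only
correct columns. If $c_\ell$ is the first accepting symbol, the triples
$(c_{i-1},c_i,c_{i+1})$ for $0\le i\le\ell$ give such a path. Conversely, in
such a path $\m{mid}(v_i)=c_i$ for all $i\le\ell$. For $i<W$ this is
enforced by the flag. For $i\ge W$, the triple of $v_{i-W}$ is
$(c_{i-W-1},c_{i-W},c_{i-W+1})$ by induction, as $W\ge2$, and \eqref{eq:tm}
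applies. Hence $c_\ell$ is accepting, and the claim is proved.

Let $P(v)$ be the set of letters whose column is correct in $v$. It remains
to give formulas that satisfy the hypothesis of Lemma~\ref{lem:path}. We
abbreviate $\m{eq}=\m{eq}(\bar p,\bar p)$ and
$\m{neq}=\m{neq}(\bar p,\bar p)$.

\smallskip\noindent\underline{With $\X$ and $\U$.} Let
\begin{align*}
\m{ask}(\alpha)&=\neg\m{end}\U(\m{end}\wedge\X\alpha),\\
\m{ok}&=\m{neq}\vee\bigvee_{\gamma\in\Gamma}\Bigl((\m{out}=\gamma)\wedge
 \X\bigl(\m{neq}\U((\m{eq}\wedge(\m{mid}=\gamma))\vee
 (\m{neq}\wedge\m{end}))\bigr)\Bigr),\\
\phi&=\m{init}\wedge\bigl((\neg\m{end}\wedge\m{step}^\X\wedge\m{ok})\U
 (\m{end}\wedge\X\top)\bigr).
\end{align*}
A finite word satisfies $\phi$ iff it has the form $vaz$ for a path
$v=v_0\cdots v_\ell$, and $\m{ok}$ holds at all $i<\ell$. On such words
\eqref{eq:ask} holds. So $\m{ok}$ holds at the positions $i<\ell$ outside
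the column of $a$.

Let $i<\ell$ be in that column. If $i+W>\ell$, then $\m{neq}$ holds at
$i+1,\dots,\ell$, position $\ell$ witnesses the until in $\m{ok}$, and
$\m{ok}$ holds at $i$. If $i+W\le\ell$, the only possible witness is $i+W$.
Indeed, $\m{neq}$ fails there, and neither $\m{eq}$ nor $\m{end}$ holds
strictly between $i$ and $i+W$. In this case $\m{ok}$ holds at $i$ iff
$\m{mid}(v_{i+W})=\m{out}(v_i)$. Therefore $vaz$ satisfies $\phi$ iff
$a\in P(v)$.

\smallskip\noindent\underline{With $\F$ and past modalities.}
Let $\m{first}=\m{end}\wedge\wY\Hi\neg\m{end}$ and
\begin{align*}
\m{ask}(\alpha)&=\F(\alpha\wedge\Y\,\m{first}),\\
\m{ok}&=\m{neq}\vee\wY\Hi\,\m{neq}\vee\bigvee_{\gamma\in\Gamma}
 \Bigl((\m{mid}=\gamma)\wedge
 \Y\bigl(\m{neq}\Si(\m{eq}\wedge(\m{out}=\gamma))\bigr)\Bigr),\\
\phi&=\F\,\Y\Bigl(\m{first}\wedge
 \Hi\bigl((\m{start}\wedge\m{init})\vee\m{step}^\Y\bigr)\wedge
 \Hi\,\m{ok}\Bigr).
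\end{align*}
A finite word satisfies $\phi$ iff it has the form $vaz$ for a path $v$, and
$\m{ok}$ holds throughout $v$. Again \eqref{eq:ask} holds, so only the
positions $i$ in the column of $a$ matter. If $i<W$, the second disjunct of
$\m{ok}$ holds. If $i\ge W$, the first two disjuncts fail, and the remaining
ones say that $\m{mid}(v_i)=\m{out}(v_{i-W})$. Therefore $vaz$ satisfies
$\phi$ iff $a\in P(v)$.

\smallskip
Both formulas are strong, have polynomial size, and have $O(m)$ distinct
future subformulas.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\underline{Item 1.} Condition (C1) is decidable in polynomial space.
Condition (C2) is decidable in deterministic space $d^2\poly(n)$, by
Lemma~\ref{lem:alg} and Savitch's theorem~\cite{Sav70}. Now apply
Lemma~\ref{lem:crit}. Since $k\le n$, the problem is in EXPSPACE.

\underline{Item 2.} By padding, some EXPSPACE-complete language is decided
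by a one-tape machine that uses fewer than $2^m$ cells on all inputs of
sufficiently large length $m$. By Lemmas~\ref{lem:crit} and~\ref{lem:hard},
its complement reduces to the intentionality problem for either class of
formulas. EXPSPACE is closed under complement.

\underline{Item 3.} Together with Lemma~\ref{lem:hard}, such an algorithm
would decide every language of deterministic space complexity $2^{m/2}$ in
space $2^{o(m)}$. This contradicts the space hierarchy theorem.

\underline{Item 4.} Fix a polynomial-space machine $M$ for a PSPACE-complete
language, and let $\psi=\m{acc}\wedge\Hi\,\m{comp}$, with the formulas of
Section~\ref{sub:tm}. Some finite word satisfies $\psi$ at its last position
iff $M$ accepts $x$. A word is informative for $\F(\Y\psi)$ iff $\psi$ holds
at one of its positions other than the last. If $M$ accepts $x$, a shortest
word that satisfies $\psi$ at its last position is therefore critical.
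Otherwise no word is informative, and so none is critical. Thus $\F(\Y\psi)$
is intentionally cosafe iff $M$ rejects $x$.
\end{proof}

\subsection{The fragments}

\begin{proof}[Proof of Theorem~\ref{th:table}, upper bounds]
The EXPSPACE bounds follow from Theorem~\ref{th:main}. For the others we use
Lemma~\ref{lem:crit}. Note that $(\G\alpha)^B$ is false at all positions of
all words, so it can be replaced by $\bot$.

\smallskip\noindent\underline{The first column.}
By Lemma~\ref{lem:stutter}, only (C1) matters. It holds in the first three
rows, whose formulas are strong, and it is in PSPACE in all rows. In the
rows $\G$ and $\F,\G$, the replacement above turns $\phi\wedge\neg\phi^B$
into a formula of linear size with only $\F$ and $\G$. So (C1) is in coNP by
Proposition~\ref{prop:sat}.

Consider row $\R$. If an infinite word $w$ with first letter $a$ satisfies a
formula of this fragment, then so does $a^\omega$. This is an induction: if
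$w$ satisfies $\alpha\R\beta$, it satisfies $\beta$, so $\beta$ holds at all
positions of $a^\omega$. With Lemma~\ref{lem:stutter}, it follows that (C1)
fails iff there is a letter $a$ such that $a^\omega$ satisfies $\phi$ and
the one-letter word $a$ is not informative. This is an NP condition.

\smallskip\noindent\underline{The rest of rows ``none'' and $\G$.}
A pure past formula is strong, and its value at position $0$ depends only on
the first letter. So it is intentionally cosafe. In the remaining cases,
$\X$ is the only future modality of $\phi^B$ after the replacement. Whether
a word of length at least $n$ is informative then depends only on its first
$n$ letters. Critical words are thus shorter than $n$, and (C2) is in
$\Pi_2^p$. In row ``none'', (C1) holds because $\X$ and $\wX$ agree on
infinite words. In row $\G$, it is in PSPACE.

\smallskip
For the coNEXPTIME entries, it suffices to show the following: if (C1) holds
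and a critical word exists, then one of length $2^{\poly(n)}$ exists. Such a
word can be guessed, and then verified by $2^k+1$ trace checks.

\smallskip\noindent\underline{The rest of row $\R$.}
Assume (C1). Let $K$ be the set of nonempty words that are not informative
but have an informative extension. It contains all critical words, and it is
closed under nonempty prefixes. By Lemma~\ref{lem:nfa}(a) and a product
construction, a nondeterministic automaton with $2^{O(n)}$ states accepts
$K$. By pumping, it is enough to show that $K$ is finite.

Otherwise, by K\"onig's lemma, some infinite word $w$ has all its nonempty
prefixes in $K$. It has no informative prefix, so it satisfies $\neg\phi$ by
(C1). The formula $\neg\phi$ does not contain $\R$, so it is equivalent to
$(\neg\phi)^B$ on infinite words. By Lemma~\ref{lem:basic}, $w$ has a
nonempty prefix all of whose infinite extensions satisfy $\neg\phi$. But
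this prefix is in $K$, so it extends to a model of $\phi$. This is a
contradiction.

\smallskip\noindent\underline{Rows $\F$ and $\F,\G$ with next.}
After the replacement, $\phi^B$ is a formula $\theta$ of size $N=O(n)$ with
only $\X$ and $\F$. Let $u$ be a shortest critical word. The \emph{profile}
of a position $i$ of $u$ records, for each $a\in\Sigma\cup\{\epsilon\}$, the
subformulas of $\theta$ that hold at position $i$ of $ua$. The subformulas
true at a position are determined by its letter and by those true at the
next position. So if $i<j$ had the same profile, deleting positions
$i,\dots,j-1$ would give a shorter critical word. Hence all profiles are
distinct.

Since $\X$ distributes over $\wedge$ and $\vee$, each subformula is
equivalent to a Boolean combination of formulas $\X^h\lambda$ and
$\X^h\F\alpha$, where $0\le h\le N$, $\lambda$ is a literal, and $\F\alpha$
is a subformula. At a position $i<|u|-N$, the formulas of the first kind are
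determined by $u_i\cdots u_{i+N}$. Each formula of the second kind holds on
an initial segment of $ua$. The vector of all their values, for all $a$,
therefore changes at most $N(N+1)(2^k+1)$ times along $u$. It follows that
\[
|u|\le N+2^{k(N+1)}\bigl(1+N(N+1)(2^k+1)\bigr)=2^{\poly(n)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:table}, lower bounds]
For each class it is enough to treat the smallest fragments with that entry.

\smallskip\noindent\underline{EXPSPACE.}
Theorem~\ref{th:main} covers $\U$ with next and $\F$ with past. For $\F,\R$
with next, take the first formula of Lemma~\ref{lem:hard} and replace each
$\alpha\U\beta$ by $\F\beta\wedge(\beta\R(\alpha\vee\beta))$. This preserves
the infinite models. It also preserves the informative words, because
$(\alpha\vee\beta)\U\beta$ is equivalent to $\alpha\U\beta$. The nesting
depth of $\U$ is constant, so the size grows by a constant factor.

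\smallskip\noindent\underline{$\Pi_2^p$.}
View a propositional formula $\beta(\bar x,\bar y)$ as a formula about two
letters, with $\bar x$ read in the first and $\bar y$ in the second. The
strong formula $\beta^\X$ can have critical words only of length one, and it
has one iff $\exists\bar x\,\forall\bar y\,\beta$ is true.

\smallskip\noindent\underline{coNP and PSPACE.}
The formula $\psi\wedge\G\top$ has no informative word, so it is
intentionally cosafe iff $\psi$ is unsatisfiable. Propositional $\psi$ give
coNP-hardness for $\G$. It remains to see that satisfiability is PSPACE-hard
in four fragments.

For $\G$ with past and $\G$ with next, we use Section~\ref{sub:tm}. Each of
the formulas $\G(\m{comp}\wedge\neg\m{acc})$ and
\[
\bigwedge_{0\le j\le W}\X^jc_j\wedge\G\Bigl(\neg\m{acc}\wedge
\bigvee_{\gamma_1,\gamma_2,\gamma_3}\bigl(\gamma_1\wedge\X\gamma_2\wedge
\X^2\gamma_3\wedge\X^{W+1}\delta(\gamma_1,\gamma_2,\gamma_3)\bigr)\Bigr)
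\]
is satisfiable iff $M$ does not accept $x$.

For $\U,\G$ and for $\F,\R$, start from a formula $\psi$ with only $\U$ and
$\R$ (Proposition~\ref{prop:sat}). Introduce a fresh proposition $q_\alpha$
for each subformula $\alpha$. Let $\alpha^\circ$ be $\alpha$ if it is a
literal, and otherwise $\alpha$ with its immediate subformulas replaced by
their propositions. By monotonicity, $\psi$ is satisfiable iff
$q_\psi\wedge\bigwedge_\alpha\G(\neg q_\alpha\vee\alpha^\circ)$ is. In the
formulas $\alpha^\circ$, we can now eliminate $\R$ or $\U$ at linear cost,
using $\alpha\R\beta\equiv\G\beta\vee(\beta\U(\alpha\wedge\beta))$ or
$\alpha\U\beta\equiv\F\beta\wedge(\beta\R(\alpha\vee\beta))$.

\smallskip\noindent\underline{coNEXPTIME.}
The following problem, oracle-3-satisfiability, is
NEXPTIME-complete~\cite{BFL91}. The input is a propositional formula
$\beta(\bar y,t_1,t_2,t_3)$, where $\bar y$ includes three disjoint blocks
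$\bar b_1,\bar b_2,\bar b_3$ of $s\ge1$ variables each. The question is
whether some $A:\{0,1\}^s\to\{0,1\}$ makes
$\beta(\bar y,A(\bar b_1),A(\bar b_2),A(\bar b_3))$ true for all values of
$\bar y$. In each of the three fragments, we build a formula that satisfies
(C1) and has a critical word iff such an $A$ exists.

The propositions are $\bar y$, a tuple $\bar p$ of $s$ address bits, and a
value bit $q$. In the frame, $\m{init}$ says that the address is $0$,
$\m{step}$ says that it increases by one modulo $2^s$, and $\m{end}$ says
that it is $2^s-1$. A path $v=v_0\cdots v_\ell$ thus lists, through $q$, the
table of a function $A_v$, and every function arises in this way. Let $P(v)$
be the set of letters whose values of $\bar y$ make
$\beta(\bar y,A_v(\bar b_1),A_v(\bar b_2),A_v(\bar b_3))$ true. The instance
is positive iff $P(v)=\Sigma$ for some path $v$.

In each case we define $\m{ask}$, together with formulas
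$\m{look}_j(\lambda)$ for $j\in\{1,2,3\}$ and $\lambda\in\{q,\neg q\}$. The
formula $\m{look}_j(\lambda)^B$ is to hold at position $0$ of $vaz$ iff
$\lambda$ holds at the position of $v$ whose address is the value of
$\bar b_j$ in $a$. Put $\beta$ in negation normal form. Replace each literal
$\alpha$ over $\bar y$ by $\m{ask}(\alpha)$, each literal $t_j$ by
$\m{look}_j(q)$, and each literal $\neg t_j$ by $\m{look}_j(\neg q)$. Call
the result $\m{test}$. Then $\m{test}^B$ holds at position $0$ of $vaz$ iff
$a\in P(v)$.

\smallskip
\emph{Case 1: $\R$ with next.} Let
$\m{stop}=\m{end}\vee(\neg\m{step})^\X$ and
$\m{go}=\neg\m{end}\wedge\m{step}^\X$, and put
\[
\m{ask}(\alpha)=\m{stop}\R(\m{go}\vee(\m{end}\wedge\X\alpha)),\qquad
\m{look}_j(\lambda)=\m{stop}\R(\m{neq}(\bar p,\bar b_j)\vee\lambda).
\]
As $\m{stop}$ and $\m{go}$ exclude each other, $\m{ask}(\alpha)^B$ is
equivalent to $\m{go}\U(\m{end}\wedge\X\alpha)$. This gives \eqref{eq:ask}.
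In $vaz$, the first position that satisfies $\m{stop}$ is $\ell$. So
$\m{look}_j(\lambda)^B$ says that its right argument holds throughout $v$,
as required.

\smallskip
\emph{Case 2: $\R$ with past.} Let
$\m{stop}=\Y\,\m{end}\vee(\neg\m{step})^\Y$, and put
\begin{align*}
\m{ask}(\alpha)&=\m{stop}\R(\neg\m{stop}\vee(\Y\,\m{end}\wedge\alpha)),\\
\m{look}_j(\lambda)&=\m{stop}\R
 (\m{stop}\vee\m{neq}(\bar p,\bar b_j)\vee\lambda).
\end{align*}
Here $\m{ask}(\alpha)^B$ is equivalent to
$\neg\m{stop}\U(\Y\,\m{end}\wedge\alpha)$, and the first position of $vaz$
that satisfies $\m{stop}$ is $\ell+1$. So both formulas behave as required.

\smallskip
In Cases 1 and 2, let $\phi=\m{init}\wedge\m{ask}(\top)\wedge\m{test}$. The
informative words of $\m{init}\wedge\m{ask}(\top)$ are exactly the words
$vaz$ with $v$ a path, so Lemma~\ref{lem:path} applies to $\phi$. On every
infinite word, $\m{stop}$ holds infinitely often, because an address that
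keeps increasing reaches $2^s-1$. Thus $\m{stop}\R\alpha$ and
$\alpha\U(\m{stop}\wedge\alpha)$ agree at all positions of infinite words,
for every $\alpha$. This gives (C1).

\smallskip
\emph{Case 3: $\F$ with next.} Put
\begin{align*}
\m{ask}(\alpha)&=\F(\m{end}\wedge\X\alpha),\qquad
\m{look}_j(\lambda)=\F(\m{eq}(\bar p,\bar b_j)\wedge\lambda),\\
\m{err}&=(\neg\m{init}\wedge\F\,\m{end})\vee
 \F\bigl((\m{end}\vee(\neg\m{step})^\X)\wedge\X\F\,\m{end}\bigr),\\
\phi&=\m{err}\vee(\m{ask}(\top)\wedge\m{test}).
\end{align*}
This formula is strong, so (C1) holds. Call a letter \emph{final} if it
satisfies $\m{end}$. A word whose last letter is final falsifies $\m{err}$
iff it is a path.

Suppose that neither the last letter of $u$ nor the letter $a$ is final.
Then $\F\,\m{end}$, $\X\F\,\m{end}$, all $\m{ask}(\alpha)$, and hence all
$\m{eq}(\bar p,\bar b_j)$, have the same values in $u$ and $ua$ at the
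positions of $u$, and they are false at the new position. Among the
positions of $u$, the value of $(\neg\m{step})^\X$ can change only at the
last one, where $\X\F\,\m{end}$ is false. So $u$ and $ua$ agree on $\phi$,
and $u$ is not critical. Every critical word therefore ends in a final
letter. As it falsifies $\m{err}$, it is a path.

Now let $v$ be a path. It falsifies $\m{err}$ and $\m{ask}(\top)$, so it is
not informative. If $a$ is final, $va$ satisfies $\m{err}$. If $a$ is not
final, then $va$ falsifies $\m{err}$, property \eqref{eq:ask} holds on $va$,
and all $\m{eq}(\bar p,\bar b_j)$ are false at its last position. So
$\m{look}_j$ behaves as required on $va$, and $va$ is informative iff
$a\in P(v)$. Membership in $P(v)$ does not depend on the address bits, so
$P(v)$ contains all non-final letters iff $P(v)=\Sigma$. Hence $v$ is
critical iff $P(v)=\Sigma$.
\end{proof}

\subsection{Guarded formulas}

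\begin{proof}[Proof of Theorem~\ref{th:guarded}]
\underline{Item 1.} A guarded formula is strong, so (C1) holds. Let $u$ be
non-informative and let $a$ be the default letter after $u$. The argument of
$\F$ is a pure past formula, so in $ua$ it remains false at the positions of
$u$. At the new position the guard is false. Hence $ua$ is not informative,
and (C2) holds.

\underline{Item 2.} Consider $\F\psi$ with $\psi$ in pLTL. The \emph{type}
of $u\in\Sigma^+$ is the set of subformulas of $\On\psi$ that hold at its
last position. There are $2^{O(n)}$ types. Each type $\tau$ is defined by a
pLTL formula $\hat\tau$ of size $O(n^2)$, namely the conjunction of its
members and of the negations of the other subformulas.

The type of $ua$ is determined by $a$ and the type of $u$. An infinite word
satisfies $\F\psi$ iff the types of all its sufficiently long prefixes
contain $\On\psi$. So whether $u$ is a good prefix depends only on its type,
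and we may speak of good types. For each type $\tau$ that is not good,
choose a letter $a_\tau$ that leads from $\tau$ to a type that is not good.
Such a letter exists, because a word is good if all its one-letter
extensions are. Let $\phi'$ be the guarded formula built from
\[
\psi'=\bigvee_{\tau\text{ good}}\hat\tau
\qquad\text{and}\qquad
\chi_p=\bigvee_{\tau\text{ not good},\ p\in a_\tau}\hat\tau ,
\]
where an empty disjunction is $\bot$. Its size is $2^{O(n)}$.

A model of $\phi'$ has a prefix that is good for $\F\psi$, so it satisfies
$\F\psi$. Conversely, take a model of $\F\psi$ and its shortest good prefix
$u$. Then $\psi'$ holds at the last position of $u$. If $|u|=1$, so does the
guard. Otherwise $u=u'a$, where the type $\tau$ of $u'$ is not good. The
default letter after $u'$ is $a_\tau$, and $a\ne a_\tau$ because $u'a_\tau$
is not good. So the guard holds in this case too, and the model satisfies
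$\phi'$. The second assertion follows from item 1 and
Proposition~\ref{prop:cmp}.

\underline{Item 3.} Let $M$ be a deterministic machine that uses fewer than
$W$ cells on inputs of length $m$, with $W$ polynomial in $m$. The formula
\[
\phi_m=\F\bigl(\m{acc}\vee(\Y^{W+1}\top\wedge\neg\m{rule})\bigr)
\]
belongs to \Fp, has polynomial size, and depends only on $M$ and $m$. Given
$x$ of length $m$, a word $u_x$ that spells $c_0\cdots c_W$ can be computed
in polynomial time. An infinite extension of $u_x$ either violates
$\m{rule}$ at a position greater than $W$, or spells the whole computation.
So $u_x$ is a good prefix of $\phi_m$ iff $M$ accepts $x$.

Take as advice an intentionally cosafe formula of polynomial size that is
equivalent to $\phi_m$. Then $M$ accepts $x$ iff $u_x$ is informative for
this formula, which can be checked in polynomial time.
\end{proof}

\end{document}
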